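# Tight Examples for Cycle Cover Algorithms and Path Merging in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric asymmetric traveling salesperson problem (ATSP) one seeks a lightest Hamiltonian cycle. In its path version (ATSPP) one seeks a lightest Hamiltonian path from $s$ to $t$. Feige and Singh [APPROX 2007] gave a $\frac23\log_2 n$-approximation for ATSP, and bounded the ratio of the algorithm of Kaplan et al. [JACM 2005] by $\log_{1+\sqrt2}n$. We show that both leading constants are exact for these algorithms. This remains true if the representative vertices, the Euler tour and the final shortcuts are all chosen optimally.

Feige and Singh also proved that $k$ internally disjoint $(s,t)$-paths can be merged, preserving their orders, at an extra cost of $k$ times the ATSPP optimum. They left open whether this is tight for $k>2$. We show that it is tight for every $k\ge2$, on $O(k^2)$ vertices, and that the coefficient $k$ can always be replaced by $2\sqrt n$. The same examples show that their reduction from ATSPP to ATSP can turn an $\alpha$-approximate tour into a path of ratio $2\alpha$, whenever $2\alpha\ge4$ is an integer.

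## 1 Introduction

An instance of ATSP is a complete directed graph on $n$ vertices, with nonnegative weights $w$ that obey the triangle inequality. An instance of ATSPP also specifies two vertices $s$ and $t$. We write $OPT$ for the weight of a lightest Hamiltonian cycle in the first case, and of a lightest Hamiltonian $(s,t)$-path in the second.

Frieze, Galbiati and Maffioli [5] obtained the ratio $\log_2 n$ for ATSP. Their algorithm buys a lightest cycle cover, keeps one representative of each cycle, and repeats. Kaplan, Lewenstein, Shafrir and Sviridenko [7] improved the constant by extracting two cycle covers from a linear program. We call their algorithm KLSS. Feige and Singh [4] bounded its ratio by $\log_{1+\sqrt2}n\approx0.79\log_2 n$, and designed a variant, which we call FS, with ratio $\frac23\log_2n$. Much more involved methods now give constant ratios [9, 10, 11], most recently about $12.26$ [6].

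The analyses in [4] bound each round separately, and they take no credit for the choice of representatives or for shortcutting. One might therefore hope to improve them, either by a finer analysis or by making these choices carefully. Our first result rules out both. A *run* of an algorithm is any way of making the choices that it leaves open, including the representatives, the Euler tour and the shortcuts. The algorithms are specified at the start of Section 3.

**Theorem 1.** *Let $\epsilon>0$. For each of the following algorithms there are ATSP instances with arbitrarily large $n$ on which every run returns a Hamiltonian cycle of weight at least $(1-\epsilon)\rho(n)\cdot OPT$.*

1. *KLSS, with $\rho(n)=\log_{1+\sqrt2}n$.*
2. *FS, with $\rho(n)=\frac23\log_2n$.*
3. *For fixed $\ell\ge2$, the algorithm that repeatedly buys a lightest cycle cover with all cycles of length at least $\ell$, with $\rho(n)=\log_\ell n$.*

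Parts 1 and 2 match the upper bounds of [4]. Part 3 matches the immediate upper bound $\lceil\log_\ell n\rceil$. The case $\ell=2$ is the algorithm of [5], for which logarithmic lower bounds were already known (see Bläser, Manthey and Sgall [1]). We know of no earlier examples matching the bounds for KLSS or FS.

We turn to paths. Let $P_1,\dots,P_k$ be internally disjoint $(s,t)$-paths. A *weave* of them is an $(s,t)$-path that contains the vertices of every $P_i$ in the order in which they occur on $P_i$. Extending a lemma of Chekuri and Pál [2], Feige and Singh proved the following.

**Lemma 1 ([4]).** *Any $k$ internally disjoint $(s,t)$-paths have a weave of weight at most $\sum_i w(P_i)+k\cdot OPT$.*

They showed that this is tight for $k=2$. For larger $k$ they announced examples with coefficient $k-1$ and left tightness open. We settle the question.

**Theorem 2.** *For every $k\ge2$ there is an ATSPP instance with $OPT=1$ and at most $k^2-k+4$ vertices, covered by $k$ internally disjoint $(s,t)$-paths of weight zero, such that every weave of these paths weighs at least $k$.*

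Since the paths have weight zero, a larger coefficient on $\sum_iw(P_i)$ cannot buy a smaller one on $OPT$. On the other hand, Lemma 1 can be improved when $k$ is large compared to $\sqrt n$.

**Theorem 3.** *In an ATSPP instance with $n$ vertices, any collection of internally disjoint $(s,t)$-paths has a weave of weight at most $\sum_iw(P_i)+2\sqrt n\cdot OPT$.*

Thus a tight example needs at least $k^2/4$ vertices, and the worst coefficient on at most $n$ vertices is $\Theta(\sqrt n)$.

Lemma 1 is the basis of the reduction in [4], which turns an $\alpha$-approximation for ATSP into a $(2+\epsilon)\alpha$-approximation for ATSPP. The reduction adds an edge $(t,s)$ of some weight $g$, computes a tour, cuts it into $(s,t)$-paths and weaves them.

**Corollary 1.** *Let $2\alpha\ge4$ be an integer. There are an ATSPP instance and a Hamiltonian cycle $H$ such that, for every $g>0$, the cycle $H$ is an $\alpha$-approximate solution of the ATSP instance built by the reduction, and every weave of the paths cut from $H$ weighs at least $2\alpha\cdot OPT$.*

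So neither tuning $g$ nor weaving optimally removes the factor 2. Li [8] recently obtained a reduction with ratio $\alpha+\epsilon$ by a different route, which calls the ATSP algorithm on many vertex subsets. Order-preserving merging is also used in the multi-path algorithm of Christalla and Traub [3].

Our lower bounds concern these particular algorithms and are not hardness results. They treat FS and the reduction separately, and do not determine the ratio of their composition.

Section 2 contains the proofs of Theorem 2, Corollary 1 and Theorem 3. Section 3 contains the proof of Theorem 1.

## 2 The Cost of Merging Paths

For vertices $u$ before $v$ on a path $P$, let $P(u,v)$ be the part of $P$ from $u$ to $v$. The *inner* vertices of an $(s,t)$-path are those other than $s$ and $t$.

### 2.1 Overview

In our example, $k-1$ of the paths are the rows of a grid. A Hamiltonian path sweeps the even columns, pays for one edge back to the first column, and sweeps the odd columns. A weave cannot do this, because it must take each row from left to right. Between two payments it can make substantial progress in only one row, so it needs $k-1$ passes over the grid. The last path has two inner vertices, placed so that the first and last passes are useless. This gives $k+1$ passes, and hence $k$ payments.

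### 2.2 Proof of Theorem 2

Let $m=k-1$, and let $\ell$ be the even number in $\{m,m+1\}$. The vertices are $s,t,a,b$ and $v_{i,h}$, for rows $1\le i\le m$ and columns $1\le h\le\ell$. There are $m\ell+4\le k^2-k+4$ of them. An auxiliary graph $G$ has the following *free* edges, of weight zero, whenever both ends exist:

- row edges $(v_{i,h},v_{i,h+1})$ and column edges $(v_{i,h},v_{i+1,h})$;
- skip edges $(v_{m,h},v_{1,h+2})$;
- the edges $(s,v_{i,1})$ and $(v_{i,\ell},t)$;
- the edges $(s,a)$, $(a,b)$, $(b,t)$, $(a,v_{1,2})$ and $(v_{m,\ell-1},b)$.

It has one more edge $e=(v_{m,\ell},v_{1,1})$, of weight 1. Let $w(u,v)$ be the minimum of $k$ and the distance from $u$ to $v$ in $G$. This satisfies the triangle inequality.

Put $P_i=(s,v_{i,1},\dots,v_{i,\ell},t)$ for $i\le m$, and $P_k=(s,a,b,t)$. These paths have weight zero and cover all vertices. We use two properties of the free edges.

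- **(F1)** A free walk never moves to a column of smaller index.
- **(F2)** For each $h<\ell$, a free walk contains both $v_{i,h}$ and $v_{i,h+1}$ for at most one row $i$.

The first is clear. For the second, let $i<i'$. By (F1) there is no free walk from $v_{i,h+1}$ to $v_{i',h}$. A free walk from $v_{i',h}$ to column $h+1$ uses no skip edge, so its row index never decreases and it cannot end at $v_{i,h+1}$. Hence no free walk contains both vertices.

Every $(s,t)$-walk in $G$ through all vertices begins with $s,a$, since $a$ is reachable only from $s$. Similarly, it ends with $b,t$. By (F1) it avoids column 1 until it first uses $e$, so $OPT\ge1$. Conversely, we may visit $s,a$, the even columns, the edge $e$, the odd columns and $b,t$, in this order. Thus $OPT=1$.

Suppose that a weave $Q$ has weight $p<k$. Expand its edges into shortest paths of $G$, and mark in the resulting walk the occurrences of vertices that come from $Q$. The walk uses $e$ exactly $p\ge1$ times. Deleting these edges leaves free walks, which we call passes $0,1,\dots,p$. The vertices of a row that are marked in passes $0,\dots,j$ form a prefix of that row. Call its length the *progress* of the row after pass $j$.

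**Claim 1.** *After pass $j$, at most $j$ rows have progress greater than $j$.*

*Proof.* Pass 0 avoids column 1, so after it every row has progress zero. Let $j\ge1$. By induction, at most $j-1$ rows have progress greater than $j-1$ before pass $j$. If any other row has progress greater than $j$ afterwards, then its vertices in columns $j$ and $j+1$ both lie in pass $j$. By (F2) there is at most one such row. □

The last pass contains $b$, which no free walk from column $\ell$ reaches. So the last pass avoids column $\ell$, and all $m$ rows have progress $\ell$ after pass $p-1$. But $\ell\ge m>p-1$, which contradicts Claim 1. This proves Theorem 2. □

### 2.3 Proof of Corollary 1

The reduction of [4] deletes the edges entering $s$ or leaving $t$, adds $(t,s)$ with weight $g$, and takes the metric completion. In the tour that it obtains, every edge $(u,v)$ that has become shorter is replaced by the detour $u,t,s,v$. All copies of $(t,s)$ are then deleted, which leaves the paths to be woven.

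Take the instance above with $k=2\alpha$. Let $H$ visit $s$, then rows $1,\dots,m$, each from left to right, and then $a,b,t$. Put $\gamma=\min\{1,g\}$.

A closed spanning walk in the modified graph must use $(t,s)$. It weighs at least $1+g$ if it does so once, and at least $2g$ otherwise. So the optimal tour weighs at least $\gamma+g$.

In $H$, each of the $k-2$ steps between rows costs at most $\gamma$. The steps into $a$ and into $s$ cost at most $g$ each, and all other steps are free. Since $k\ge4$ and $\gamma\le g$, the weight of $H$ is at most
$$(k-2)\gamma+2g\le\tfrac k2(\gamma+g).$$
Hence $H$ is $\alpha$-approximate.

No edge of weight zero is replaced by a detour. So the inner vertices of each $P_i$ remain, in order, on one of the paths cut from $H$. A weave of those paths is therefore a weave of $P_1,\dots,P_k$, and weighs at least $k=2\alpha\cdot OPT$. □

### 2.4 Proof of Theorem 3

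As in [2, 4], we alternate between edges of the given paths and pieces of an optimal path. Here, however, we advance all the given paths simultaneously, so that the cost depends on their lengths rather than on their number.

**Lemma 2.** *Let $\ell\ge1$. Internally disjoint $(s,t)$-paths with at most $\ell$ inner vertices each have a weave, using no other vertices, of weight at most $\sum_iw(P_i)+(2\ell-1)\cdot OPT$.*

*Proof.* Number the vertices $1,\dots,n$ along an optimal Hamiltonian path $P$. We construct $(s,t)$-walks $W_1,\dots,W_\ell$, each obtained from the previous one by inserting closed walks. In $W_h$ we distinguish occurrences $\pi_h(1),\dots,\pi_h(n)$ of the vertices $1,\dots,n$, appearing in this order. We start with $W_1=P$.

Given $W_h$, let $E_h$ be the set of edges that go from the $h$-th to the $(h+1)$-st inner vertex of some $P_i$. To each $(u,v)\in E_h$ with $v<u$ associate the real interval $[v,u]$.

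Let $[x,y]$ be a connected component of the union of these intervals. Choose a minimal subfamily $[v_1,u_1],\dots,[v_r,u_r]$ that covers it, sorted from left to right. Then $v_1=x$, $u_r=y$ and $v_{j+1}\le u_j$. Minimality gives $u_j<v_{j+2}$. Hence the walk
$$(u_r,v_r),\ P(v_r,u_{r-1}),\ (u_{r-1},v_{r-1}),\ \dots,\ P(v_2,u_1),\ (u_1,v_1)$$
leads from $y$ to $x$ and uses each edge of $P(x,y)$ at most once. Insert this walk, followed by a new copy of $P(x,y)$, immediately after $\pi_h(y)$.

Doing so for every component gives $W_{h+1}$, and
$$w(W_{h+1})\le w(W_h)+w(E_h)+2\cdot OPT.$$
If $v$ lies in a component $[x,y]$, let $\pi_{h+1}(v)$ be its occurrence in the new copy of $P(x,y)$. Otherwise let $\pi_{h+1}(v)=\pi_h(v)$. These occurrences are again in order, and $\pi_{h+1}(v)$ is never earlier than $\pi_h(v)$.

We claim that $\pi_{h+1}(v)$ comes after $\pi_h(u)$ for every $(u,v)\in E_h$. If $u<v$, then already $\pi_h(v)$ comes after $\pi_h(u)$. If $v<u$, then both lie in one component $[x,y]$. In that case $\pi_{h+1}(v)$ comes after $\pi_h(y)$, which is no earlier than $\pi_h(u)$.

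Now shortcut $W_\ell$, keeping its endpoints and, for every $h$ and $i$, the occurrence $\pi_h(u)$ of the $h$-th inner vertex $u$ of $P_i$. The result is a weave. The sets $E_h$ are disjoint, so its weight is as stated. □

*Proof of Theorem 3.* We may discard paths without inner vertices, the statement being trivial if no path remains. Let $N_\ell$ be the number of paths with more than $\ell$ inner vertices. Then $\sum_{\ell\ge0}N_\ell\le n$.

For every $\ell\ge0$ there is a weave of weight at most $\sum_iw(P_i)+(2\ell+N_\ell)\cdot OPT$. For $\ell=0$ this is Lemma 1. For $\ell\ge1$, merge the paths with at most $\ell$ inner vertices by Lemma 2, and apply Lemma 1 to the at most $N_\ell+1$ paths that remain.

Let $q=\lceil\sqrt n\rceil$. The average of $2\ell+N_\ell$ over $0\le\ell<q$ is at most $q-1+n/q\le2\sqrt n$. □

## 3 Tight Examples for ATSP

We first specify the algorithms, following [4]. They work in rounds $i=0,1,\dots$ on vertex sets $V=V_0\supset V_1\supset\cdots$. Round $i$ buys a multigraph $F_i$ on $V_i$ that is *Eulerian*, meaning that indegree equals outdegree at every vertex. One representative from each component of $(V_i,F_i)$ goes into $V_{i+1}$. When a single vertex remains, the algorithm takes an Euler tour of $\bigcup_iF_i$ and keeps one occurrence of each vertex.

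KLSS and FS begin round $i$ by solving the following program $LP(U)$ for $U=V_i$. The variables are indexed by ordered pairs of distinct vertices of $U$.
$$\min\sum_{u,v}w(u,v)x_{uv}\quad\text{subject to}\quad\sum_vx_{uv}=\sum_vx_{vu}=1,\qquad x_{uv}+x_{vu}\le1,\qquad x\ge0.$$
The optimum $x$ is decomposed into two cycle covers $C_1,C_2$, whose union as a multigraph is $C_3$. In every round that we analyze, $x$ is unique and half-integral. There is then nothing to round, and we take the decomposition to be any splitting of the multigraph $C_3=2x$ into two cycle covers.

Let $c(F)$ be the number of components of $(V_i,F)$, counting isolated vertices. The *score* of $F$ is
$$\frac{w(F)}{\log_2(|V_i|/c(F))}.$$

- **KLSS** buys whichever of $C_1,C_2,C_3$ has the lowest score.
- **FS** selects in each component of $C_3$ either two vertex-disjoint 2-cycles or one cycle of length at least 3, such that the component stays connected without the selected edges. The selected edges form $C_5$ and the others form $C_4$. It buys whichever of $C_4,C_5$ has the lower score.

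### 3.1 Overview

Our instances have two parts. The *ballast* contains almost all the vertices and almost no weight, so it determines the denominators of the scores. The *rings* contain almost all the weight, so they determine the numerators.

The rings lie on one or two directed circles, and a tour can visit them all by going around each circle once. The linear program, however, sends flow around a different ring in every round. Each ring is made of many small beads, almost all of which the Euler tour enters exactly once. This is what defeats shortcutting.

### 3.2 The Construction

**Templates.** Fix an integer $m\ge7$. We use the following small digraphs, whose vertices we call nodes.

- $Z_\ell$ is the directed cycle of length $\ell$.
- $D_4$ is the union of the cycle covers $A=(1\,2)(3\,4)$ and $A'=(1\,3\,2\,4)$. It is the support of the familiar fractional extreme point on four vertices.
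- $D_7$ is the union of $A=(1\,2\,3)(4\,5)(6\,7)$ and $A'=(2\,1\,7)(3\,4)(5\,6)$.
- $R_q$, for $q\in\{1,2\}$, consists of an edge $(z^-,z^+)$ and $q$ disjoint *strands*, defined next.

A *bead* is a directed triangle $(p\,p'\,p'')$ with entry $p$ and exit $p''$. A *valve* is $D_4$ without the edge $(4,1)$, with entry 1 and exit 4. A strand is a valve followed by beads $B_1,\dots,B_{m-1}$. Edges called *links* lead from $z^+$ to the entry of the valve, from each exit to the next entry, and from the last exit to $z^-$.

**Lemma 3.** *The feasible solutions of the linear program that are supported on a template are as follows.*

1. *On $D_4$ they have value $\tau$ on $A$ and $1-\tau$ on $A'$, where $0\le\tau\le\frac12$. On $D_7$ every edge has value $\frac12$. In both templates, $A$ and $A'$ are the only cycle covers.*
2. *On $R_1$ the degree constraints alone have a unique solution. It is a Hamiltonian cycle containing all links.*
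3. *On $R_2$ there is a unique solution. It is half-integral, positive on every edge, and equal to $\frac12$ on the links.*

*In $R_1$ and $R_2$, the edge $(z^-,z^+)$ and all edges $(p,p')$ have value 1.*

*Proof.* List the edges of $D_4$ and $D_7$ cyclically as
$$12,32,34,24,21,41,43,13\qquad\text{and}\qquad12,72,76,56,54,34,31,21,23,43,45,65,67,17.$$
Any two consecutive edges are the two edges entering some node or the two edges leaving it. The lists alternate between $A$ and $A'$, so the degree constraints force a value $\tau$ on $A$ and $1-\tau$ on $A'$. A 2-cycle in $A$ gives $\tau\le\frac12$, and a 2-cycle in $A'$ gives $\tau\ge\frac12$. This proves part 1.

In $R_q$, the nodes $z^-$, $p$ and $p'$ have one outgoing edge each, which must have value 1. Suppose the first link of a strand has value $\tau$. The degree constraints then give value $\tau$ to all its links and to the path $1,3,2,4$ in its valve. They give value $1-\tau$ to the 2-cycles of the valve and to the edges $(p'',p)$. The values $\tau$ of the strands sum to 1. If $q=1$, then $\tau=1$. If $q=2$, each valve forces $\tau\ge\frac12$, so both values are $\frac12$. □

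**Vertices and levels.** The parameters are an integer $T\ge1$, a cycle length $\ell$, and one or two *circles*. Circle $j$ has a length $\lambda_j>0$ and a number of strands $q_j\in\{1,2\}$, with $\sum_j\lambda_j=1$.

A *block of height 0* is a single vertex. To *inflate a template at level $h$*, replace its nodes by disjoint blocks of height $h$. For every template edge $(a,b)$, give *level* $h$ to all edges from the block of $a$ to the block of $b$. A *block of height $h+1$* is obtained by inflating $Z_\ell$, $D_4$ or $D_7$ at level $h$. A block is *plain* if it is built from $Z_\ell$ only.

The vertex set is the disjoint union of the following sets.

- The *ballast*, a family of blocks of height $T$ to be chosen later.
- For each circle $j$ and each $0\le i<T$, a *ring* $Y_{j,i}$, obtained by inflating $R_{q_j}$ at level $i$ with plain blocks.

**Positions.** Every vertex $v$ has a position $\theta_j(v)\in\mathbb R/\mathbb Z$ on each circle $j$. The position is 0 unless $v$ belongs to a ring of that circle. In $Y_{j,i}$, the blocks of a bead $B_r$ are at $r/m$, the blocks of a valve are at $1/m$, and the block of $z^\pm$ is at $\pm\frac{i+1}{m(T+1)}$. With $\{\cdot\}$ denoting the fractional part, define
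$$d(u,v)=\sum_j\lambda_j\{\theta_j(v)-\theta_j(u)\}.$$
This function satisfies the triangle inequality.

**Sockets.** Any vertex of a ring may survive as a representative, so every later ring must have a place for it. Let $v\in Y_{j,h}$ and $h<i<T$. If $\theta_j(v)=r/m$, the *socket* of $v$ is the edge $(p,p')$ of the bead $B_r$ in the first strand of $R_{q_j}$. Otherwise its socket is $(z^-,z^+)$. Write the socket as $(a,b)$. Give level $i$ to all edges from the block of $a$ in $Y_{j,i}$ to $v$, and from $v$ to the block of $b$ in $Y_{j,i}$. In both cases $v$ lies on the closed arc from the first block to the second, so passing through $v$ does not change the $d$-length of the socket.

**Weights.** All remaining edges have level $T$. Let $\sigma(e)=1$ if $e$ comes from an edge of $A'$ in a copy of $D_4$ in the ballast, and let $\sigma(e)=0$ otherwise. For $0<\delta\le1$ put
$$w(e)=d(e)+\delta\,(T+\operatorname{level}(e))+\delta^2\sigma(e).$$
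All values of $w-d$ lie in $[\delta T,2\delta T]$, so $w$ satisfies the triangle inequality. A tour may visit the ballast, and then the ring vertices of each circle in order of position. Therefore
$$OPT\le1+2\delta Tn.\tag{1}$$

We choose $\delta$ last, so $\delta Tn$ is as small as we wish. There are finitely many programs $LP(U)$, each has finitely many extreme points, and $\sum_ex_e=|U|$ is constant in each. Hence, for small $\delta$, their optimal solutions are exactly the lexicographic minimizers of $(d(x),\operatorname{level}(x),\sigma(x))$. The same holds without the 2-cycle constraints.

### 3.3 Following a Run

Call $U$ an *$i$-transversal* if it consists of

- one vertex from each block of height $i$ in the ballast and in the rings $Y_{j,h}$ with $h\ge i$, and
- if $i\ge1$, one vertex $v_j$ from $Y_{j,0}\cup\dots\cup Y_{j,i-1}$ for each circle $j$.

The whole vertex set is a 0-transversal.

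**Lemma 4.** *Let $U$ be an $i$-transversal with $i<T$. Every $x\ge0$ that satisfies the degree constraints on $U$ has $d(x)\ge1$.*

*Proof.* Fix a circle $j$, and let each edge $(u,v)$ cover the forward arc from $\theta_j(u)$ to $\theta_j(v)$. Since $x$ is a circulation, all points other than vertex positions are covered by the same total value. The vertex of $U$ in the block of $z^+$ in $Y_{j,i}$ shares its position with no other vertex of $U$. So the points just after it are covered by all its outgoing edges, which have total value 1. Circle $j$ therefore contributes at least $\lambda_j$ to $d(x)$. □

**Lemma 5.** *Let $\ell\ge3$, and let $U$ be an $i$-transversal with $i<T$. Then $LP(U)$ has a unique optimum $x$, and the components of its support are as follows.*

1. *There is one component for each block of height $i+1$. It is a copy of the template of that block, with value 1 on $Z_\ell$ and value $\frac12$ on $D_4$ or $D_7$. It contributes nothing to $d(x)$.*
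2. *There is one ring component for each circle $j$. It is the solution of Lemma 3 on $R_{q_j}$, placed on $U\cap Y_{j,i}$. If $i\ge1$, the socket of $v_j$ is subdivided by $v_j$. This component contributes $\lambda_j$ to $d(x)$.*

*If the ballast is empty and there is a single circle with $q_1=1$, the same holds for every $\ell\ge2$ for the program without 2-cycle constraints.*

*Proof.* An edge of level $h<i$ has both ends in one block of height $h+1$, or both ends in $Y_{j,0}\cup\dots\cup Y_{j,h}$ for some $j$. Each such set contains at most one vertex of $U$. So all edges within $U$ have level at least $i$.

The edges of level exactly $i$ within $U$ form disjoint copies of templates: one for each block of height $i+1$, and one copy of $R_{q_j}$ for each $j$. If $i\ge1$, there is also a path of two edges through $v_j$, parallel to its socket. A feasible solution supported on level $i$ must give both of these edges value 1 and the socket value 0. Such solutions therefore correspond exactly to solutions on the templates, with the socket subdivided.

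Consider any one of them. Edges inside blocks, beads and valves have $d$-length zero. Each strand, together with $(z^-,z^+)$, goes around its circle once, and the values of the strands sum to 1. So the ring component of circle $j$ contributes $\lambda_j$, and the total is 1.

By Lemma 4 these solutions minimize $d(x)$. They are also exactly the minimizers of $\operatorname{level}(x)$. By Lemma 3 the only remaining freedom is the value $\tau\le\frac12$ on each copy of $D_4$, and minimizing $\sigma(x)$ makes it $\frac12$.

For the last statement, only $Z_\ell$ and $R_1$ occur, and on them the degree constraints already determine the solution. □

Call round $i<T$ *complete* if the following three conditions hold:

- $V_i$ is an $i$-transversal;
- $F_i$ is contained in $2x$ and has the same components as $2x$;
- $F_i$ contains each link of each ring component exactly once.

By Lemma 5, after a complete round $V_{i+1}$ is an $(i+1)$-transversal, whichever representatives are chosen.

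**Lemma 6.** *If rounds $0,\dots,T-1$ are complete, then for every Euler tour and every way of shortcutting it, the output weighs at least*
$$\Big(1-\frac6m\Big)\,T\sum_j\lambda_jq_j.$$

*Proof.* Fix a ring $Y_{j,i}$. For a bead $B$ of this ring, let $S(B)$ be the union of its three blocks. Call $B$ *exceptional* if it contains the socket subdivided in round $i$, or the representative chosen from the ring component in that round. At most two beads of the ring are exceptional.

Let $B$ be any other bead, and consider the bought edges with exactly one end in $S(B)$. There are none from rounds before $i$, because an edge of level less than $i$ that meets $S(B)$ stays within one of its blocks. There are none from rounds after $i$, because $S(B)$ is disjoint from $V_{i+1}$. In round $i$ there is one entering link and one leaving link. So the Euler tour enters $S(B)$ exactly once, and all occurrences of vertices of $S(B)$ form one interval of the tour.

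Suppose that a link joins two beads $B_r,B_{r+1}$, neither of them exceptional. Their intervals are adjacent, and shortcutting must keep vertices in both. The output therefore contains an edge from $S(B_r)$ to $S(B_{r+1})$, and any such edge weighs at least $\lambda_j/m$.

The ring has at least $q_j(m-2)-4\ge q_j(m-6)$ such links. The sets $S(B)$ of all rings are pairwise disjoint, so different links give different edges of the output. Summing over the rings proves the lemma. □

It remains to choose the ballast and the circles so that every round is complete. In Sections 3.4 and 3.5 we take $\ell=3$, and the ballast consists of $N$ blocks of height $T$. An $i$-transversal then has at least $N3^{T-i}$ vertices in the ballast and $O(m3^{T-i})$ vertices in the rings. Thus

$$\text{the rings contain an }O(m/N)\text{ fraction of every }i\text{-transversal,}\tag{2}$$

with a constant independent of $i$ and $T$. We will fix $N$ before letting $T$ grow. Lemma 5 also gives
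$$w(C_3)\le2+4\delta Tn.\tag{3}$$

### 3.4 The KLSS Algorithm

*Proof of Theorem 1, part 1.* Use one circle, with $\lambda_1=1$ and $q_1=2$. Fix $\beta$ with $3+2\sqrt2<\beta<7$.

We build the ballast from the top down. Let $N_i$ be its number of blocks of height $i$, so that $N_T=N$. Of the blocks of height $i+1$, let $b_i=\lfloor(\beta-3)N_{i+1}/4\rfloor$ use $D_7$, and let the others use $Z_3$. Then $N_i=3N_{i+1}+4b_i$, and
$$\beta-4/N\le N_i/N_{i+1}\le\beta.$$
For fixed $m$ and $N$, it follows that $T\ge\log_\beta n-O(1)$.

Suppose that $V_i$ is an $i$-transversal with $i<T$. In the ballast, $C_3$ has $N_{i+1}$ components. Each of $C_1,C_2$ has one cycle on every $Z_3$ and three cycles on every $D_7$, for a total of $N_{i+1}+2b_i=(N_i-N_{i+1})/2$. By (2),
$$\frac{c(C_3)}{|V_i|}=\frac1\beta+O(m/N),\qquad\frac{c(C_1)}{|V_i|},\ \frac{c(C_2)}{|V_i|}=\frac{\beta-1}{2\beta}+O(m/N).$$
By Lemma 4, each of $C_1,C_2$ weighs at least 1. In view of (3), $C_3$ has strictly the lowest score for large $N$ and small $\delta$, provided that
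$$\frac2{\log_2\beta}<\frac1{\log_2\frac{2\beta}{\beta-1}}.$$
This is equivalent to $(\beta-1)^2>4\beta$, which holds because $\beta>3+2\sqrt2$.

So $F_i=2x$. The links have value $\frac12$, so the round is complete. By induction all rounds $i<T$ are complete. By Lemma 6 and (1), the ratio of every run is at least
$$\frac{2(1-6/m)}{1+2\delta Tn}\,\big(\log_\beta n-O(1)\big).$$
Since $3+2\sqrt2=(1+\sqrt2)^2$, the claim follows by taking $\beta$ close to $3+2\sqrt2$, then $m$, $N$ and $T$ large in this order, and finally $\delta$ small. □

### 3.5 The FS Algorithm

*Proof of Theorem 1, part 2.* Fix $0<\lambda<\frac13$. Use two circles, with $(\lambda_1,q_1)=(1-\lambda,1)$ and $(\lambda_2,q_2)=(\lambda,2)$. Build the ballast from $D_4$ only. For fixed $m$ and $N$ we have $T\ge\frac12\log_2n-O(1)$.

Suppose that $V_i$ is an $i$-transversal with $i<T$. The only 4-cycle of $D_4$ is $A'$, and deleting it disconnects $D_4$. So in each ballast component the algorithm selects a triangle or two disjoint 2-cycles. In either case $C_5$ has two components on these four vertices, while $C_4$ has one. By (2),
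$$\frac{c(C_4)}{|V_i|}=\frac14+O(m/N),\qquad\frac{c(C_5)}{|V_i|}=\frac12+O(m/N).$$

The ring component of the first circle is a doubled directed cycle in $2x$. One copy of this cycle must go to $C_5$, and the other goes to $C_4$. Together with (3), this gives
$$w(C_5)\ge1-\lambda,\qquad w(C_4)\le1+\lambda+4\delta Tn.$$
Since $\lambda<\frac13$, we have $(1+\lambda)/2<1-\lambda$. Hence $C_4$ has strictly the lower score for large $N$ and small $\delta$, and $F_i=C_4$.

By definition, $C_4$ is Eulerian and has the same components as $2x$. It contains each link of the first circle once. On the second circle, each link has multiplicity 1 in $2x$. It is also the only edge entering, or the only edge leaving, some bead or valve, where we count $v_2$ as part of a bead whose socket it subdivides. A connected Eulerian subgraph spanning the component must contain every such edge. So the round is complete, and by induction all rounds $i<T$ are complete.

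Here $\sum_j\lambda_jq_j=1+\lambda$. By Lemma 6 and (1), the ratio of every run is at least
$$\frac{(1-6/m)(1+\lambda)}{1+2\delta Tn}\,\Big(\frac12\log_2n-O(1)\Big).$$
Take $\lambda$ close to $\frac13$, and choose the other parameters as before. □

### 3.6 Covers by Long Cycles

*Proof of Theorem 1, part 3.* Use the given $\ell$, no ballast, and one circle with $q_1=1$. Let $m\ge\ell$. For fixed $m$ we have $T\ge\log_\ell n-O(1)$.

By the last statement of Lemma 5, every $i$-transversal with $i<T$ has a unique lightest cycle cover. It consists of $\ell$-cycles and one ring cycle of length greater than $m$. It is therefore also the unique lightest cover with all cycles of length at least $\ell$, and the algorithm buys it. Every round $i<T$ is complete. By Lemma 6 and (1), the ratio of every run is at least $(1-6/m)T/(1+2\delta Tn)$, which gives the claim. □
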